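# A CONVERGENCE DICHOTOMY FOR CONSISTENT FEASIBILITY PROBLEMS WITH SUMMABLE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let finitely many closed and convex subsets of a Hilbert space have a common point. Consider the cyclic, almost cyclic, remotest set, random, string-averaging and extrapolated parallel projection methods, under the usual bounds on their parameters. We prove that if one of them converges in norm from a dense set of starting points, then all of them converge in norm from every starting point, even with summable errors (almost surely in the random case). We also characterize the families of sets for which this happens. The proof uses a comparison theorem in complete metric spaces which does not require nonexpansivity. It extends the theorem of Butnariu, Reich and Zaslavski on summable errors to products of linearly regular, strongly quasi-nonexpansive operators on Hilbert and Hadamard spaces with a common fixed point. We show that no weaker modulus of regularity suffices.

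**Keywords:** common fixed point, inexact orbit, norm convergence, projection method, quasi-nonexpansive mapping.

**MSC:** 47H09, 47H10, 47J25, 54E50, 90C25.

## 1 Introduction

Since the 1960s, much work has gone into showing that the convergence of iterative methods survives computational errors. See, for instance, [3, 9, 11, 12, 18, 22]. Here we show that for consistent feasibility problems, convergence also survives a change of the method.

Throughout, $(X,\rho)$ is a complete metric space, $B(x,\alpha)$ is the closed ball with center $x$ and radius $\alpha$, and $\rho(x,D):=\inf_{y\in D}\rho(x,y)$. The subject begins with a result of Ostrowski [18].

**Theorem 1.** *If $T:X\to X$ is a strict contraction and $\sum_{n}\rho(x_{n+1},T(x_n))<\infty$, then $\{x_n\}_{n=0}^\infty$ converges to the fixed point of $T$.*

Butnariu, Reich and Zaslavski [9] extended it as follows.

**Theorem 2.** *Let $T:X\to X$ be nonexpansive and let all its orbits converge. If $\sum_{n}\rho(x_{n+1},T(x_n))<\infty$, then $\{x_n\}_{n=0}^\infty$ converges to a fixed point of $T$.*

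This theorem underlies the superiorization methodology [11]. Call $r:\{0,1,\dots\}\to\{1,\dots,m\}$ an *almost cyclic control* if, for some $N$, it takes all $m$ values on any $N$ consecutive integers. Recently, Reich and Zaslavski [22] proved a counterpart of Theorem 2 for such controls.

**Theorem 3.** *Let $T_1,\dots,T_m:X\to X$ be nonexpansive and let $r$ be almost cyclic. Suppose that $\rho(y_n,y_{n+1})\to0$ for every sequence $y_{n+1}=T_{r(n)}(y_n)$, whatever its initial point and initial time. If $\sum_n\rho(x_{n+1},T_{r(n)}(x_n))<\infty$, then $\rho(x_n,T_i(x_n))\to0$ for each $i$.*

These results compare an inexact orbit with an exact orbit of the same algorithm by means of nonexpansivity. Two questions arise.

First, does Theorem 2 hold without nonexpansivity? Many operators in use, such as subgradient projections, may be discontinuous. They only satisfy an inequality of the type considered in [22], namely

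$$\rho(z,T(x))^2+c\rho(x,T(x))^2\le\rho(z,x)^2 \tag{1}$$

for all $x$ and all fixed points $z$, where $c\in(0,1]$. For such *strongly quasi-nonexpansive* operators, the results known to us give weak convergence. They give norm convergence under extra assumptions, such as compactness, an interior solution or bounded regularity of the family of fixed point sets [3, 4, 10, 12].

Second, does norm convergence depend on the algorithm? In a Hilbert space, cyclic projections converge in norm for subspaces [15] and for symmetric convex sets [8], but not in general [16]. Other methods have been examined one at a time, with both positive [7, 23] and negative [5] results.

In this paper we answer both questions for problems which have a solution.

- For finitely many closed and convex sets, norm convergence from all starting points is a property of the sets alone. It is shared by all the methods listed in Section 4, with or without summable errors, and it is equivalent to a condition which mentions no algorithm (Theorem 8).
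- In Hilbert and Hadamard spaces, Theorem 2 holds for products of operators satisfying (1), provided each factor is linearly regular on bounded sets (Theorem 6). Apart from the existence of a common point, nothing is assumed about the mutual position of the fixed point sets. No weaker modulus of regularity suffices (Theorem 10).
- Theorem 2 holds for the subgradient projection of one convex function which is Lipschitz on bounded sets, with no regularity assumption (Theorem 9).
- For firmly nonexpansive mappings of a Hilbert space, norm convergence of all orbits of their product does not depend on the order of the factors (Theorem 11).

The closest earlier results we know are the asymptotic equivalence theorems of Passty [19], Güler [14], and Alvarez and Peypouquet [1]. They compare an evolution with its discretizations or perturbations at matching times. Our algorithms need not discretize the same evolution, and we match two orbits by the size of their residuals instead. Estimates with two independent indices go back to Crandall and Liggett [13], and our inequality (2) is a weak discrete form of the evolution variational inequality [2].

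## 2 A comparison theorem

Assume that $f:X\to[0,\infty)$ is continuous and that

$$F:=\{x\in X: f(x)=0\}\ne\emptyset .$$

We regard points at which $f$ is small as approximate solutions. A sequence $\{x_n\}_{n=0}^\infty$ is called *admissible* if $\liminf_{n\to\infty}f(x_n)=0$ and there are numbers $\tau_n,\beta_n,\epsilon_n\ge0$ such that

$$\rho(x_{n+1},w)\le\big(\rho(x_n,w)^2+\tau_nf(w)+\beta_n\big)^{1/2}+\epsilon_n,\quad w\in X,\ n\ge0, \tag{2}$$

$$\sum_{n=0}^\infty\big(\tau_nf(x_n)+\beta_n+\epsilon_n\big)<\infty. \tag{3}$$

It is called *$A$-admissible*, where $A>0$, if one can take $\beta_n=\epsilon_n=0$ and $\sum_n\tau_nf(x_n)\le A$. We consider the following property of $f$.

(S) Every admissible sequence converges.

The limit of a convergent admissible sequence belongs to $F$. If $L^{-1}f\le\tilde f\le Lf$ for a constant $L$, then $f$ and $\tilde f$ have the same admissible sequences, so (S) holds for both or for neither.

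**Lemma 1.** (i) *If nonnegative numbers satisfy $d_{j+1}\le(d_j^2+a_j)^{1/2}+\epsilon_j$ for all $j\ge0$, then*

$$d_n\le\Big(d_0^2+\sum_{j<n}a_j\Big)^{1/2}+\sum_{j<n}\epsilon_j .$$

(ii) *Let $z,x_n,u_n\in X$ and $\sigma_n\ge0$ satisfy $\rho(u_n,z)^2+\sigma_n\le\rho(x_n,z)^2$ and $\rho(x_{n+1},u_n)\le\epsilon_n$ for all $n\ge0$, and let*

$$R:=\rho(x_0,z)+\sum_{n=0}^\infty\epsilon_n<\infty. \tag{4}$$

*Then all the points $x_n,u_n$ lie in $B(z,R)$ and $\sum_n\sigma_n\le R^2$.*

*Proof.* Part (i) follows by induction from the inequality $((P+E)^2+a)^{1/2}\le(P^2+a)^{1/2}+E$ for $P,E,a\ge0$.

For (ii), set $E_n=\sum_{j\ge n}\epsilon_j$ and $R_n=\rho(x_n,z)+E_n$. Then $R_{n+1}\le\rho(u_n,z)+E_n\le R_n$. Hence

$$R_n^2-R_{n+1}^2\ge\rho(x_n,z)^2-\rho(u_n,z)^2\ge\sigma_n,$$

and both assertions follow. □

The next lemma is the key step.

**Lemma 2.** *Let $\{x_n\}$ be admissible, let $\{y_k\}$ be $A$-admissible and let $\theta>0$. Then for each $k$ there is $n$ such that*

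$$\rho(x_n,y_k)\le\Big(\rho(x_0,y_0)^2+\theta A+\sum_{j=0}^\infty\big(\theta^{-1}\tau_jf(x_j)+\beta_j\big)\Big)^{1/2}+\sum_{j=0}^\infty\epsilon_j. \tag{5}$$

*Proof.* Denote the coefficients of $\{y_k\}$ by $\tau_k'$. We construct a path of pairs $(n,k)$ which starts at $(0,0)$.

If $f(x_n)\le\theta f(y_k)$, we pass to $(n,k+1)$. Inequality (2) for $\{y_k\}$, with $w=x_n$, gives

$$\rho(x_n,y_{k+1})^2\le\rho(x_n,y_k)^2+\theta\tau_k'f(y_k).$$

If $f(x_n)>\theta f(y_k)$, we pass to $(n+1,k)$. Inequality (2) for $\{x_n\}$, with $w=y_k$, gives

$$\rho(x_{n+1},y_k)\le\big(\rho(x_n,y_k)^2+\theta^{-1}\tau_nf(x_n)+\beta_n\big)^{1/2}+\epsilon_n .$$

Each $k$ occurs in at most one move of the first kind, and each $n$ in at most one move of the second kind. By Lemma 1(i), every pair on the path satisfies (5).

If the second index is unbounded along the path, we are done. Otherwise, it eventually equals some $k_0$, and $f(x_n)>\theta f(y_{k_0})$ for all large $n$. Then $f(y_{k_0})=0$. Taking $w=y_{k_0}$ in (2) for $\{y_k\}$, we get $y_k=y_{k_0}$ for all $k\ge k_0$. Thus the assertion holds in this case too. □

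**Theorem 4.** *Assume that $f$ does not have property (S). Then there are $\alpha>0$ and a bounded set $M\subset X$ with the following property. For each $A>0$, there is $v\in M$ such that every $A$-admissible sequence $\{y_k\}$ with $y_0\in B(v,\alpha)$ satisfies*

$$\rho(y_k,F)\ge\alpha,\quad k=0,1,\dots,$$

*and therefore diverges.*

*Proof.* Let $\{x_n\}$ be a divergent admissible sequence. By (2) and Lemma 1(i), for $z\in F$ and $l\ge n$,

$$\rho(x_l,z)\le\Big(\rho(x_n,z)^2+\sum_{j\ge n}\beta_j\Big)^{1/2}+\sum_{j\ge n}\epsilon_j .$$

So $\{x_n\}$ is bounded, and it would be a Cauchy sequence if $\liminf_n\rho(x_n,F)$ were zero. After discarding finitely many terms, we may therefore assume that $\rho(x_n,F)\ge4\alpha>0$ for all $n$. Set $M=\{x_n:n\ge0\}$.

Given $A$, let $\theta=\alpha^2/A$. By (3), there is $n_0$ such that

$$\sum_{j\ge n_0}\big(\theta^{-1}\tau_jf(x_j)+\beta_j\big)\le2\alpha^2,\qquad\sum_{j\ge n_0}\epsilon_j\le\alpha .$$

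Set $v=x_{n_0}$ and apply Lemma 2 to $\{x_n\}_{n\ge n_0}$. If $\{y_k\}$ is $A$-admissible and $y_0\in B(v,\alpha)$, then each $y_k$ lies within $3\alpha$ of some $x_n$. Hence $\rho(y_k,F)\ge\alpha$. This completes the proof of Theorem 4. □

By a *method* we mean a rule which, given $x_0,\dots,x_n$, prescribes a nonempty set of permitted points $u_n$. An *exact orbit* satisfies $x_{n+1}=u_n$. An *inexact orbit* satisfies $\rho(x_{n+1},u_n)\le\epsilon_n$ with $\sum_n\epsilon_n<\infty$.

We say that a method is *governed by $f$* if the following two conditions hold:

- all its inexact orbits are admissible;
- for each bounded set, there is $A$ such that all exact orbits starting in this set are $A$-admissible.

**Theorem 5.** *If $f$ has property (S), then every inexact orbit of every method governed by $f$ converges to a point of $F$. Otherwise, for each method governed by $f$, there is a ball of positive radius such that all exact orbits starting in it diverge.*

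*In particular, if for one method governed by $f$ the starting points of convergent exact orbits are dense in $X$, then all inexact orbits of all methods governed by $f$ converge.*

*Proof.* The first assertion follows from the definitions. For the second, take $\alpha$ and $M$ from Theorem 4 and use the number $A$ which corresponds to the bounded set $\bigcup_{v\in M}B(v,\alpha)$. The last assertion follows because a dense set meets every ball of positive radius. □

## 3 Common fixed point problems

Assume that there is $K\ge1$ such that for all $x,u,z,w\in X$,

$$\rho(u,w)^2-\rho(x,w)^2\le\rho(u,z)^2-\rho(x,z)^2+2K\rho(x,u)\rho(z,w). \tag{6}$$

In a Hilbert space, (6) with $K=1$ is the Cauchy–Schwarz inequality for $\langle x-u,w-z\rangle$. It also holds with $K=1$ in every Hadamard space [6].

Let $C_1,\dots,C_m\subset X$ be closed sets with $C:=\bigcap_iC_i\ne\emptyset$, and set

$$\delta(x):=\max_{1\le i\le m}\rho(x,C_i).$$

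Let $c\in(0,1]$. For $n\ge0$ and $i\in\{1,\dots,m\}$, let $T_{n,i}:X\to X$ satisfy

$$\rho(z,T_{n,i}(x))^2+c\rho(x,T_{n,i}(x))^2\le\rho(z,x)^2,\quad x\in X,\ z\in C_i. \tag{7}$$

We also assume *linear regularity on bounded sets* [10]: for each bounded set $D$, there is $\kappa\ge1$ such that for all $n$ and $i$,

$$\rho(x,C_i)\le\kappa\rho(x,T_{n,i}(x)),\quad x\in D. \tag{8}$$

No continuity is required. Conditions (7) and (8) hold for nearest point projections onto closed and convex subsets of a Hadamard space. In a Hilbert space, they hold for relaxed projections with parameters in $[\eta,2-\eta]$, where $\eta>0$. They also hold for the subgradient projection of a convex function which is Lipschitz on bounded sets and takes a negative value [10].

**Theorem 6.** *Assume (6)–(8) and consider the method $u_n=T_{n,r(n)}(x_n)$. Suppose that either $r$ is a given almost cyclic control, or $r(n)$ is always chosen so that $\rho(x_n,C_{r(n)})=\delta(x_n)$ (remotest set control). Then the method is governed by $\delta^2$.*

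*Consequently, if one such method has convergent exact orbits from a dense set of starting points, then every inexact orbit of every such method for the same sets converges to a point of $C$.*

*Proof.* Let $u=T_{n,i}(x)$ and $s=\rho(x,u)$. Combine (6) with (7) and take the infimum over $z\in C_i$. For each $w\in X$, we obtain

$$\rho(u,w)^2-\rho(x,w)^2\le-cs^2+2Ks\delta(w)\le K^2c^{-1}\delta(w)^2. \tag{9}$$

Hence, whatever the control, every inexact orbit satisfies (2) with $f=\delta^2$, $\tau_n=K^2/c$ and $\beta_n=0$.

Fix $z\in C$, define $R$ by (4), and set $s_n=\rho(x_n,u_n)$. By (7) and Lemma 1(ii), the orbit lies in $B(z,R)$ and

$$\sum_{n=0}^\infty s_n^2\le R^2/c. \tag{10}$$

Let $\kappa$ correspond to $B(z,R)$. For each $n$, there is $j\in\{n,\dots,n+N-1\}$ such that $\delta(x_n)=\rho(x_n,C_{r(j)})$, where $N=1$ for the remotest set control. By (8),

$$\delta(x_n)\le\rho(x_n,x_j)+\kappa s_j\le\kappa\sum_{l=n}^{n+N-1}(s_l+\epsilon_l).$$

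Together with (10), this gives

$$\sum_{n=0}^\infty\delta(x_n)^2\le\kappa^2N^2\sum_{l=0}^\infty(s_l+\epsilon_l)^2\le4\kappa^2N^2R^2/c .$$

Thus the orbit is admissible. For exact orbits starting in a bounded set, the bound is uniform. The second assertion now follows from Theorem 5. □

Some restriction on the control is necessary, because an unrestricted product of projections onto three subspaces may diverge [17]. Random controls, however, are allowed.

**Theorem 7.** *Assume (6)–(8). Let $r(0),r(1),\dots$ be independent random indices, each taking every value with probability at least $p>0$, and let $u_n=T_{n,r(n)}(x_n)$.*

(i) *Suppose that $\delta^2$ has property (S). Let $\{\epsilon_n\}$ be a summable sequence of numbers, let $\rho(x_{n+1},u_n)\le\epsilon_n$, and let $x_n$ depend only on $r(0),\dots,r(n-1)$. Then $\{x_n\}$ converges to a point of $C$ almost surely.*

(ii) *Otherwise, for each $q\in(0,1)$, there is a ball of positive radius from each point of which the exact orbit diverges with probability at least $q$.*

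*Proof.* Inequalities (9) and (10) hold for every outcome. Since $r(n)$ is independent of $x_n$, it follows from (8) and (10) that

$$p\sum_n\mathbb E\,\delta(x_n)^2\le\sum_n\mathbb E\,\rho(x_n,C_{r(n)})^2\le\kappa^2R^2/c .$$

So $\{x_n\}$ is almost surely admissible, which proves (i).

For (ii), take $\alpha$ and $M$ from Theorem 4. By the above estimate and Markov's inequality, there is $A$ such that the exact orbit from any point of $\bigcup_{v\in M}B(v,\alpha)$ is $A$-admissible with probability at least $q$. Now apply Theorem 4 with this $A$. □

## 4 Convex feasibility problems

Assume that $X=H$ is a real Hilbert space and that the sets $C_i$ are closed and convex, with $C\neq\emptyset$. Denote by $P_i$ the nearest point projection onto $C_i$. We consider the following methods.

(M1) The methods of Theorem 6. They include cyclic projections in any order.

(M2) *Dynamic string-averaging* (see [3]). Fix a natural number $N$ and $\Delta\in(0,1]$. The point $u_n$ is a convex combination, with weights at least $\Delta$, of points $P_{i_l}\cdots P_{i_1}(x_n)$ with $l\le N$. Every index must occur in one of these strings. The strings and weights may vary with $n$. Simultaneous projections are a special case.

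(M3) *Extrapolated parallel projections* [20]. Set

$$v(x)=\frac1m\sum_{i=1}^m(x-P_ix),\qquad h(x)=\frac1m\sum_{i=1}^m\|x-P_ix\|^2 .$$

Then $u_n=x_n-h(x_n)\|v(x_n)\|^{-2}v(x_n)$ if $x_n\notin C$, and $u_n=x_n$ otherwise.

Fix $z\in C$. For $x,y\in H$, define

$$\ell(x,y):=\sup\{\langle x-y,w-z\rangle: w\in H,\ \delta(w)\le\delta(x)\}\in[0,\infty].$$

This quantity measures the step from $x$ to $y$ by the support function of the set of approximate solutions which are at least as good as $x$.

**Theorem 8.** *The following statements are equivalent.*

(a) *The function $\delta^2$ has property (S).*

(b) *For at least one method of type (M1), (M2) or (M3), the starting points of norm convergent exact orbits are dense in $H$.*

(c) *Every inexact orbit of every method of type (M1), (M2) or (M3) converges in norm to a point of $C$.*

(d) *For some (equivalently, every) random control as in Theorem 7, the sequence $x_{n+1}=P_{r(n)}x_n$ converges in norm almost surely for a dense set of (equivalently, all) starting points.*

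(e) *Every bounded sequence $\{x_n\}\subset H\setminus C$ such that $\delta(x_n)\to0$ and $\sum_n\ell(x_n,x_{n+1})<\infty$ converges in norm.*

*Proof.* Let $f=\delta^2$. We first show that (M2) and (M3) are governed by $f$. It suffices to find $\gamma>0$ such that every permitted step from $x$ to $u$ satisfies

$$\|u-w\|^2\le\|x-w\|^2+\tau\big(f(w)-\gamma f(x)\big),\quad w\in H, \tag{11}$$

with some $\tau\ge1$ depending on the step. Indeed, (11) implies (2), and Lemma 1(ii) gives $\sum_n\tau_nf(x_n)\le R^2/\gamma$.

Consider (M2). Let a string lead from $x$ to $y$ in steps of lengths $s_1,\dots,s_l$. Since $2s\delta(w)-s^2\le2f(w)-s^2/2$, inequality (9) yields

$$\|y-w\|^2\le\|x-w\|^2+2Nf(w)-\frac12\sum_{j=1}^ls_j^2 .$$

One of the strings passes through a set which is farthest from $x$. For this string, $\sum_js_j^2\ge f(x)/N$. By the convexity of $\|\cdot-w\|^2$, inequality (11) holds with $\tau=2N$ and $\gamma=\Delta/(4N^2)$.

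Consider (M3). For $x\in C$, inequality (11) is trivial. Let $x\notin C$, $v=v(x)$ and $h=h(x)$. Since $\langle x-P_ix,P_iw-P_ix\rangle\le0$, we have

$$\langle x-P_ix,w-x\rangle\le\|x-P_ix\|\delta(w)-\|x-P_ix\|^2 .$$

Averaging over $i$, we get $\langle v,w-x\rangle\le h^{1/2}\delta(w)-h$. Taking $w=z$ shows that $v\ne0$. With $L=h/\|v\|^2\ge1$,

$$\|u-w\|^2-\|x-w\|^2=2L\langle v,w-x\rangle+Lh\le L\big(2h^{1/2}\delta(w)-h\big)\le2L\big(f(w)-h/4\big).$$

As $h\ge f(x)/m$, inequality (11) holds with $\tau=2L$ and $\gamma=1/(4m)$.

Theorems 5, 6 and 7 now show that (a)–(d) are equivalent. To treat (e), we may assume that $z=0$. We use the identity

$$\|x_{n+1}-w\|^2-\|x_n-w\|^2=\|x_{n+1}\|^2-\|x_n\|^2+2\langle x_n-x_{n+1},w\rangle. \tag{12}$$

Assume (a). Let $\{x_n\}$ be as in (e) and set $\ell_n=\ell(x_n,x_{n+1})$. The function $\delta$ is convex and $\delta(0)=0$, so $\delta(tw)\le t\delta(w)$ for $t\in[0,1]$. Therefore

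$$\langle x_n-x_{n+1},w\rangle\le\ell_n\max\{1,\delta(w)/\delta(x_n)\}\le\ell_n\big(1+f(w)/f(x_n)\big),\quad w\in H .$$

By (12), inequality (2) holds with

$$\tau_n=2\ell_n/f(x_n),\qquad\beta_n=2\ell_n+\|x_{n+1}\|^2-\|x_n\|^2,\qquad\epsilon_n=0 .$$

Here $\beta_n\ge0$, because $\|x_n\|^2-\|x_{n+1}\|^2\le2\langle x_n-x_{n+1},x_n\rangle\le2\ell_n$. The partial sums of $\sum_n\beta_n$ are bounded because $\{x_n\}$ is bounded. Thus $\{x_n\}$ is admissible and converges, which proves (e).

Assume (e) and let $\{x_n\}$ be an exact orbit of cyclic projections. If it meets $C$, it is eventually constant. Otherwise, (9) and (12) give

$$2\ell(x_n,x_{n+1})\le f(x_n)+\|x_n\|^2-\|x_{n+1}\|^2 .$$

By the proof of Theorem 6, the orbit is bounded and $\sum_nf(x_n)<\infty$. So it converges by (e), and (b) holds. This completes the proof of Theorem 8. □

Theorem 8 turns a result on the norm convergence of one method from all starting points into a result on all the methods. For example, cyclic projections converge in norm whenever $C_i=-C_i$ for all $i$ [8]. Hence (c) and (d) hold for such sets. This contains Sakai's theorem [23] on almost cyclic projections onto subspaces.

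In the other direction, Hundal [16] constructed a closed hyperplane and a closed convex cone in $\ell^2$ which meet at the origin and for which some sequence of alternating projections does not converge in norm. By Theorem 5, for these two sets each of the methods (M1)–(M3) fails to converge in norm from every point of some ball.

## 5 Subgradient projections

Assume that $g:H\to[0,\infty)$ is convex, Lipschitz on bounded sets, and vanishes at a point $z$. A consistent convex inequality $\varphi(x)\le0$, with $\varphi$ Lipschitz on bounded sets, corresponds to $g=\max\{\varphi,0\}$. Fix $\eta\in(0,1]$.

In the *subgradient projection method* [21], $u_n=x_n$ if $g(x_n)=0$, and otherwise

$$u_n=x_n-\lambda_ng(x_n)\|\xi_n\|^{-2}\xi_n,\qquad\xi_n\in\partial g(x_n),\quad\lambda_n\in[\eta,2-\eta].$$

In the *proximal point method*, $u_n$ minimizes $2\lambda_ng+\|\cdot-x_n\|^2$, where $\lambda_n\in[\eta,\eta^{-1}]$.

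**Theorem 9.** *Both methods are governed by $g$. If one of them has norm convergent exact orbits from a dense set of starting points, then all inexact orbits of both converge in norm to zeros of $g$. The same conclusion then holds for every convex function $\tilde g$ which is Lipschitz on bounded sets and satisfies $L^{-1}g\le\tilde g\le Lg$ for some constant $L$.*

*Proof.* Given an inexact orbit, define $R$ by (4), and let $\Lambda$ be a Lipschitz constant of $g$ on $B(z,R+1)$.

For the first method, set $\tau_n=2\lambda_ng(x_n)\|\xi_n\|^{-2}$ if $g(x_n)>0$, and $\tau_n=0$ otherwise. The subgradient inequality gives

$$\|u_n-w\|^2\le\|x_n-w\|^2+\tau_n\big(g(w)-(1-\lambda_n/2)g(x_n)\big),\quad w\in H .$$

By Lemma 1(ii), the orbit lies in $B(z,R)$ and $\sum_n\tau_ng(x_n)\le2R^2/\eta$. Since $\Lambda^2\tau_ng(x_n)\ge2\eta g(x_n)^2$, we also have $g(x_n)\to0$.

For the second method, $x_n-u_n\in\lambda_n\partial g(u_n)$, and so

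$$\|u_n-w\|^2\le\|x_n-w\|^2+2\lambda_n\big(g(w)-g(u_n)\big),\quad w\in H .$$

By Lemma 1(ii), $\sum_ng(u_n)\le R^2/(2\eta)$. Moreover, $g(x_0)\le\Lambda\|x_0-z\|$ and $g(x_{n+1})\le g(u_n)+\Lambda\epsilon_n$. Hence $\sum_ng(x_n)\le\Lambda R+R^2/(2\eta)$.

Thus both methods are governed by $g$. The remaining assertions follow from Theorem 5, because $g$ and $\tilde g$ have the same admissible sequences. □

## 6 Linear regularity cannot be weakened

Assume that $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing and that $0<\phi(t)\le t$ for all $t>0$. We call a self-mapping $T$ of a Hilbert space *$\phi$-regular* if its fixed point set $\operatorname{Fix}T$ is nonempty, (1) holds with $c=1$, and

$$\|x-T(x)\|\ge\phi\big(\rho(x,\operatorname{Fix}T)\big)\quad\text{for all }x .$$

**Theorem 10.** *The following statements are equivalent.*

(a) $\liminf_{t\to0^+}\phi(t)/t>0$.

(b) *Whenever $\phi$-regular mappings $T_1,\dots,T_m$ of a Hilbert space have a common fixed point and all orbits of $T=T_m\cdots T_1$ converge in norm, every sequence with $\sum_n\|x_{n+1}-T(x_n)\|<\infty$ converges in norm.*

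*If (a) fails, then (b) fails already for $m=2$, with $T_1$ continuous and $T_2$ an orthogonal projection.*

*Proof.* If (a) holds, then $\phi(t)/t$ is bounded away from zero on each interval $(0,R]$, so (7) and (8) hold with $C_i=\operatorname{Fix}T_i$. These sets are closed by (1). Exact and inexact orbits of $T$ are subsequences of such orbits of the cyclic method. The limit of an exact orbit of $T$ lies in $C$, because $\delta\to0$ along it. By (7), the whole cyclic orbit converges to the same limit. Thus (b) follows from Theorem 6.

Now assume that (a) fails.

*The sets.* Choose a summable sequence $\{\eta_k\}_{k\ge1}\subset(0,1/10]$. Then choose $1=a_0\ge a_1\ge\dots>0$ such that

$$\phi(2a_k)\le\sigma_k:=a_k\eta_k/6,\quad k\ge1. \tag{13}$$

Let $H=\ell^2\times\ell^2$, let $\{e_k\}_{k\geq 1}$ be the standard basis of $\ell^2$, and set

$$C_1=\{(p,q): a_kp_k\le q_k\text{ and }-a_{k-1}p_k\le q_k\text{ for all }k\ge1\},\qquad C_2=\ell^2\times\{0\}.$$

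Then $C_1\cap C_2=\{0\}$. The cone $C_1$ is a product of planar wedges. On $C_2$, the mapping $P_2P_1$ divides $p_k$ by $1+a_k^2$ if $p_k\ge0$, and by $1+a_{k-1}^2$ otherwise. So it increases no $|p_k|$, and all its orbits converge in norm to $0$.

*Slow rotations.* For a complex number $\xi$, write $[\xi]_k=((\operatorname{Re}\xi)e_k+(\operatorname{Im}\xi)e_{k+1},0)$. Set

$$\mu_k=\frac{a_k^2}{1+a_k^2},\qquad\zeta_k=1+\mathrm i\mu_ke^{\mathrm i\eta_k}\sin\eta_k=1-\mu_k+\mu_ke^{\mathrm i\eta_k}\cos\eta_k,\qquad\omega_k=\arg\zeta_k .$$

Then $1-\mu_k\eta_k^2\le|\zeta_k|\le1$ and $\mu_k\eta_k/2\le\operatorname{Im}\zeta_k\le\omega_k\le\eta_k$. Let $J_k$ be the least integer with $J_k\omega_k>\pi/2-\eta_k$. Since $J_k\omega_k\le\pi/2$, we have $J_k\mu_k\eta_k^2\le\pi\eta_k$. Therefore

$$|\zeta_k|^j\ge1-\pi\eta_k\ge\tfrac12\quad(0\le j\le J_k),\qquad|\zeta_k^{J_k}-\mathrm i|\le5\eta_k. \tag{14}$$

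For $0\le j<J_k$, set $v_{k,j}=[\zeta_k^j]_k$ and $\psi=j\omega_k+\eta_k\in[0,\pi/2]$. The half-space

$$H_{k,j}=\{(p,q):(a_kp_k-q_k)\sin\psi+(-a_kp_{k+1}-q_{k+1})\cos\psi\le0\}$$

contains $C_1$. Denote the projection onto it by $Q_{k,j}$. The vector $\nu$ representing its defining functional satisfies

$$\|\nu\|^2=1+a_k^2,\qquad P_2\nu=[-\mathrm ia_ke^{\mathrm i\psi}]_k,\qquad\langle\nu,v_{k,j}\rangle=a_k|\zeta_k|^j\sin\eta_k .$$

It follows that

$$P_2Q_{k,j}(v_{k,j})=[\zeta_k^{j+1}]_k,\qquad\rho(v_{k,j},H_{k,j})>\sigma_k. \tag{15}$$

Also $\rho(v_{k,j},C_1)\le a_k$, because $v_{k,j}$ has nonnegative coordinates and $a_{k+1}\le a_k$.

*The mappings.* The points $v_{k,j}$ are distinct. The coordinate $p_k$ is positive at $v_{k,j}$ and vanishes at all $v_{l,j'}$ with $l>k$. We can therefore choose $1/10\ge\varrho_1\ge\varrho_2\ge\dots>0$ so that the balls $B_{k,j}=B(v_{k,j},\varrho_k)$ are pairwise disjoint and

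$$\rho(x,C_1)\le2a_k,\quad\rho(x,H_{k,j})\ge\sigma_k\quad(x\in B_{k,j}),\qquad4\varrho_k<\min\{\sigma_k^2,\sin\omega_{k+1}\}. \tag{16}$$

We call $k$ the *level* of $B_{k,j}$. By (14), one of the coordinates $p_k,p_{k+1}$ of its center exceeds $1/3$. Hence the family of balls is locally finite.

Set $T_2=P_2$. Set $T_1=P_1$ outside the balls, and

$$T_1(x)=tP_1(x)+(1-t)Q_{k,j}(x),\qquad t=\|x-v_{k,j}\|/\varrho_k,\quad x\in B_{k,j}.$$

Then $T_1$ is continuous. It satisfies (1) with $c=1$ for all $z\in C_1$, since both projections do and the left-hand side of (1) is convex in $T(x)$. For $x\in B_{k,j}$, we have $T_1(x)\in H_{k,j}$. So (13) and (16) give

$$\|x-T_1(x)\|\ge\sigma_k\ge\phi(\rho(x,C_1)).$$

Thus $\operatorname{Fix}T_1=C_1$, and both $T_1$ and $T_2$ are $\phi$-regular. Let $T=T_2T_1$.

*A divergent inexact orbit.* List the points $v_{k,j}$ in lexicographic order. By (15), each of them is mapped by $T$ to the next one, except for $v_{k,J_k-1}$. The successor of this point is $v_{k+1,0}=[\mathrm i]_k$, so by (14) the error there is at most $5\eta_k$. The errors are summable. The sequence contains all the points $(e_k,0)$, and therefore diverges.

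*All exact orbits converge.* After one step, an orbit of $T$ lies in $C_2$, so we may assume that it starts there. Its norm is nonincreasing, and each visit to a ball of level $k$ reduces its squared norm by at least $\sigma_k^2$.

We claim that after a visit to a ball of level $k$, the next ball visited, if there is one, has level at most $k$. At the time of the first of these two visits, $|p_i|\le\varrho_k$ for all $i\ge k+2$. These absolute values do not increase before the next visit, because $Q_{k,j}$ leaves them unchanged and $P_2P_1$ does not increase them. By (14) and (16), every center of level greater than $k$, other than $v_{k+1,0}$, has a coordinate $p_i$ with $i\ge k+2$ such that

$$p_i\ge\min\{1/3,\tfrac12\sin\omega_{k+1}\}>2\varrho_k .$$

This excludes the corresponding balls. The ball $B_{k+1,0}$ is excluded as well, since after the first visit the squared norm is at most $(1+\varrho_k)^2-\sigma_k^2<(1-\varrho_k)^2$. The claim is proved.

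Hence only finitely many levels are visited, each of them finitely many times. From some moment on, the orbit is an orbit of $P_2P_1$, and so it converges to $0$. This completes the proof of Theorem 10. □

## 7 Firmly nonexpansive mappings

For firmly nonexpansive mappings, a change of order can be handled with no regularity assumption. Assume that $T_1,\dots,T_m:H\to H$ have a common fixed point $z$ and that the mappings $A_i=I-T_i$ satisfy

$$\langle A_ix-A_iy,x-y\rangle\ge\|A_ix-A_iy\|^2,\quad x,y\in H. \tag{17}$$

Set $T=T_m\cdots T_1$. For a permutation $\pi$ of $\{1,\dots,m\}$, set $T_\pi=T_{\pi(m)}\cdots T_{\pi(1)}$.

**Theorem 11.** *Assume that all orbits of $T$ converge in norm. Let $\pi_0,\pi_1,\dots$ be arbitrary permutations and let $\sum_n\|x_{n+1}-T_{\pi_n}(x_n)\|<\infty$. Then $\{x_n\}$ converges in norm to a common fixed point of $T_1,\dots,T_m$.*

*Proof.* Fix $x,y\in H$ and a permutation $\pi$. Let $p_i$ be the point at which $T_i$ is evaluated in computing $T_\pi(x)$. Set $a_i=A_ip_i$ and $s=\sum_i\|a_i\|$. By (17),

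$$s^2\le m\sum_{i=1}^m\|a_i\|^2\le m\big(\|x-z\|^2-\|T_\pi(x)-z\|^2\big). \tag{18}$$

In particular, every fixed point of $T$ is a common fixed point.

Define $\tilde x_i=x-a_1-\dots-a_i$, $y_i=T_i\cdots T_1(y)$ and $b_i=A_iy_{i-1}$, where $\tilde x_0=x$ and $y_0=y$. Then $\tilde x_m=T_\pi(x)$. Both $\tilde x_{i-1}$ and $p_i$ are obtained from $x$ by subtracting some of the vectors $a_j$, so $\|\tilde x_{i-1}-p_i\|\le s$. Applying (17) to $p_i$ and $y_{i-1}$, we obtain

$$\|\tilde x_i-y_i\|^2-\|\tilde x_{i-1}-y_{i-1}\|^2\le-\|a_i-b_i\|^2+2s\|a_i-b_i\|\le s^2 .$$

Summing over $i$ and using (18), we get

$$\|T_\pi(x)-T(y)\|^2\le\|x-y\|^2+m^2\big(\|x-z\|^2-\|T_\pi(x)-z\|^2\big). \tag{19}$$

Set $\epsilon_n=\|x_{n+1}-T_{\pi_n}(x_n)\|$ and $\sigma_n=\|x_n-z\|^2-\|T_{\pi_n}(x_n)-z\|^2$. By Lemma 1(ii), $\sum_n\sigma_n<\infty$. By (19) and Lemma 1(i),

$$\sup_{k\ge0}\|x_{n+k}-T^k(x_n)\|\le m\Big(\sum_{j\ge n}\sigma_j\Big)^{1/2}+\sum_{j\ge n}\epsilon_j\to0\quad\text{as }n\to\infty .$$

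For each $n$, the sequence $\{T^k(x_n)\}_k$ converges to a common fixed point. Hence $\{x_n\}$ is a Cauchy sequence, and its limit lies in the closed set of common fixed points. This completes the proof of Theorem 11. □
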